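\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\KL}{KL}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\pl}{\ell^{\mathrm p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Score linearity and the detection boundary for population size:\\
how one expansion gives a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When units are removed from a population of unknown size $N$, the decline in the event rate can be partly imitated by nuisance trends. Berchenko showed that if the first Taylor term they cannot imitate has order $q$, then depletion becomes detectable after about $N^{2q/(2q+1)}$ observations, and that at this scale the profile likelihood is asymptotically that of a one-sided Gaussian shift.

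We give a simpler proof of the whole theorem. The score is linearized once, about the true parameter, on a set containing both the local nuisance shifts and the depletion curve. Uniformity on this set follows from the triangle inequality. The profile expansion, the null and alternative limit laws, the feasible test and consistent separation are all read from that one formula. The only limit theorem used is Lyapunov's, and it is used once. Two hypotheses of the original statement turn out to be unnecessary.
\end{abstract}

\section{Introduction}

A likelihood theorem with nuisance parameters is usually proved in stages. One expands the log likelihood, maximizes out the nuisance, studies the test statistic again under alternatives, and finally accounts for estimated quantities. This paper concerns a recent theorem on population size for which these stages can be replaced by a single calculation.

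In the Jelinski-Moranda (JM) model \citep{jelinski1972}, one observes independent waiting times
\[
 X_j\sim\Exp\{\phi(N-j)\},\qquad j=0,\ldots,m-1,
\]
with $N$ and $\phi$ unknown. The log rate is a constant plus $\log(1-j/N)$. Berchenko \citep{berchenko2026} showed that a finite $N$ can first be told from $N=\infty$ when $m\asymp N^{2/3}$. If the log rate also contains an unknown linear drift, the scale becomes $N^{4/5}$. Both facts are cases of the main result of that paper, Theorem~4.3, which allows a general regular family, an analytic departure $a(j/N)$ and any fixed number of nuisance trends. We know of no proof other than the original one. It treats the log likelihood, the nuisance cross term, the moments of the score under alternatives, the estimated projection and the fitted score by separate calculations.

Why should one calculation be enough? The test statistic is a slope of the log likelihood, and its feasible version is the same slope at the fitted point. A likelihood ratio is an integral of slopes. The sign of a slope locates the maximum of a concave function. It therefore suffices to know the score uniformly on a set containing all the points involved. If the score is expanded about the \emph{true} parameter, its leading term is centered under null and alternative alike, so the two need no separate treatment.

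The tools have a long history. Uniform linearity of a score is a standard device in regression \citep{bickel1975}. The closest approach is that of Andresen and Spokoiny \citep{andresen2014}, who derive profile expansions from a linear approximation to the gradient, using exponential moment conditions and entropy bounds. Murphy and van der Vaart \citep{murphy2000} compare profile likelihoods by moving along a least favorable direction, as we do. Locating an estimator by the sign of the radial score is an argument found in \citep{aitchison1958,portnoy1984}, and localization by concavity in \citep{fahrmeir1985,hjort1993}. It is also classical that Neyman's projected score \citep{neyman1959} equals the ordinary score at a root of the nuisance equations; see \citep{shedden2026} for a recent account. The model, the projection and the theorem are Berchenko's. We borrow these ideas but rely on no result from these papers.

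What we add is a choice of set that makes the uniform linearization elementary. We take the Taylor terms of the departure, together with a basis of the nuisance space, as the edges of a box. A supremum over the box is at most a sum over its edges, so second moments suffice. The box has one adjustable radius. One value of the radius gives the critical experiment and another gives consistent separation.

Section~\ref{sec:motivation} shows the idea in the JM model. Section~\ref{sec:setting} states the theorem, and Section~\ref{sec:box} proves the linearization. Section~\ref{sec:discussion} compares the argument with the original. Two short appendices complete the proof.

\section{A motivating calculation: the Jelinski-Moranda score}
\label{sec:motivation}

Let the true log rate of $X_j$ be $\theta+w_j$, so that $E_j=e^{\theta+w_j}X_j$ is standard exponential. The score of $X_j$ at a nearby log rate $\theta+u_j$ is
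\[
 1-e^{u_j-w_j}E_j
 =(1-E_j)-(u_j-w_j)+(u_j-w_j)(1-E_j)+O\{(u_j-w_j)^2E_j\}.
\]
The first two terms are centered noise minus displacement, as in a Gaussian linear model. The last two are errors.

The depletion profile is $\log(1-\rho j)=-\rho j-\sum_{k\ge2}(\rho j)^k/k$, where $\rho=1/N$. We need the terms with $k\ge2$ to be negligible simultaneously for all $\rho\le\bar\rho$, where $\bar\rho\asymp m^{-3/2}$ is the critical scale. They contribute $O(1/m)$ to each log rate, so taking absolute values one observation at a time gives only $O_\Pp(1)$. Taking them one \emph{Taylor term} at a time gives
\[
 \Ee\sup_{\rho\le\bar\rho}
 \Bigl|\sum_{k\ge2}\frac{\rho^k}{k}\sum_{j<m}j^k(1-E_j)\Bigr|
 \le\sqrt m\sum_{k\ge2}(m\bar\rho)^k=O(m^{-1/2}).
\]
The general proof consists of these two observations and concavity.

\section{Effective contact: the general setting}
\label{sec:setting}

\subsection{The models and their Fisher geometry}

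Let $\{P_\theta:\theta\in\Theta\subset\R\}$ have log densities $\ell_\theta$ and Fisher information $I(\theta)$. Dots denote derivatives in $\theta$, and $\ell_\theta=-\infty$ for $\theta\notin\Theta$. The observations are independent, with
\[
 Y_j\sim P_{z_j^\mathsf T\beta+a(\rho j)},\qquad j=0,\ldots,m-1.
\]
The regressors $z_j=z(j/m)\in\R^p$ have first coordinate one, $p$ is fixed, and $\beta\in\R^p$ is unknown. The departure is measured by $\rho\ge0$, and $\rho=0$ is the \emph{limiting model}. The profile log likelihood is
\[
 \pl(\rho)=\sup_\beta\sum_{j<m}\ell_{z_j^\mathsf T\beta+a(\rho j)}(Y_j).
\]
We usually suppress dependence on $m$.

Fix a baseline $\theta_j=z_j^\mathsf T\beta_{0,m}$, which may vary with $m$. Give $\R^m$ the inner product $\ip uv=\sum_jI(\theta_j)u_jv_j$, with norm $\|\cdot\|$, and write $\|u\|_\infty=\max_j|u_j|$. Let
\[
 T=\{(z_j^\mathsf Tb)_{j<m}:b\in\R^p\}
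\]
be the nuisance space and $\Pi$ the orthogonal projection onto it. Put $x_k=(j^k)_{j<m}$ and $R_k=x_k-\Pi x_k$. For a shift $u\in\R^m$, the law, the log likelihood and its slope in direction $v$ are
\[
 \Pp_u=\bigotimes_{j<m}P_{\theta_j+u_j},\qquad
 L(u)=\sum_{j<m}\ell_{\theta_j+u_j}(Y_j),\qquad
 S_u(v)=\sum_{j<m}v_j\dot\ell_{\theta_j+u_j}(Y_j).
\]

\subsection{Assumptions}

All the $\theta_j$ lie in a fixed compact subset $K$ of an open set $U\subset\Theta$. The following conditions are taken from \citep{berchenko2026}.
\begin{enumerate}
\item[(A1)] On $U$ the densities have a common support, $\theta\mapsto\ell_\theta(y)$ is $C^3$ for almost every $y$, and
$\Ee_\theta\dot\ell_\theta=0$, $\Ee_\theta\dot\ell_\theta^2=-\Ee_\theta\ddot\ell_\theta=I(\theta)$. The function $I$ is positive and $C^1$ on $U$.
\item[(A2)] There are $\delta>0$ and a function $M$ with $\sup_{\theta\in U}\Ee_\theta M<\infty$ such that
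$|\dot\ell_\theta|^{2+\delta}+|\ddot\ell_\theta|^{2+\delta}+|\ell^{(3)}_\theta|\le M$ for all $\theta\in U$.
\item[(A3)] The $z_j$ are uniformly bounded, and $m^{-1}\sum_jI(\theta_j)z_jz_j^\mathsf T$ has a positive definite limit. The log likelihood of the limiting model is concave in $\beta$.
\item[(A4)] Near zero, $a(x)=\sum_{k\ge1}a_kx^k$, with effective contact order $q$. That is, $a_kx_k\in T$ for $k<q$, $a_q=-c<0$, and $\mathcal J/m^{2q+1}$ has a finite positive limit, where $\mathcal J=\|R_q\|^2$.
\end{enumerate}
Taking $\beta=(\theta,0,\ldots,0)$ and all observations equal to $y$ in (A3) shows that $\ell_\theta(y)$ is concave in $\theta$. Hence $L$ is concave on $\R^m$.

\subsection{Main theorem}

The local parameter is $h=c\rho^q\sqrt{\mathcal J}$, with inverse $\rho(h)$. By (A4),
\begin{equation}
 m\rho(h)\asymp(h/\sqrt m)^{1/q}.
\label{eq:scale}
\end{equation}
Let $e=-R_q/\sqrt{\mathcal J}$, a unit vector orthogonal to $T$. When $m\rho(h)$ is small, the component of $(a\{\rho(h)j\})_{j<m}$ orthogonal to $T$ is
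\begin{equation}
 d_h=\sum_{k\ge q}a_k\rho(h)^kR_k=he+r_h,
 \qquad r_h=\sum_{k>q}a_k\rho(h)^kR_k.
\label{eq:curve}
\end{equation}
The law $\Pp_{d_h}$ is the \emph{matched alternative}; at $h=0$ it is the baseline law $\Pp_0$. The component in $T$ only translates $\beta$, so
\begin{equation}
 \pl\{\rho(h)\}=\sup_{t\in T}L(t+d_h).
\label{eq:profile}
\end{equation}

Let $\widehat\beta$ be a maximum likelihood estimate in the limiting model, and put $\widehat t_j=z_j^\mathsf T\widehat\beta-\theta_j$. Define $\widehat R_q$ and $\widehat{\mathcal J}$ like $R_q$ and $\mathcal J$, with weights $I(\theta_j+\widehat t_j)$ in place of $I(\theta_j)$. The projected score and its feasible version are
\[
 \Delta=S_0(e),\qquad
 \widehat\Delta=-S_{\widehat t}(\widehat R_q)\big/\sqrt{\widehat{\mathcal J}}.
\]
The proof shows that $\widehat\Delta$ is defined with probability tending to one.

\begin{theorem}[Berchenko's projection theorem]
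\label{thm:main}
Assume (A1)--(A4). Let $m\to\infty$, and let $h_m\ge0$ satisfy $m\rho(h_m)\to0$.
\begin{enumerate}
\item \emph{Limiting model and critical scale.} Suppose $h_m\to h_0\in[0,\infty)$; this includes the limiting model $h_m\equiv0$. Under $\Pp_{d_{h_m}}$,
\begin{equation}
 \pl\{\rho(h)\}-\pl(0)=h\Delta-\frac{h^2}{2}+o_\Pp(1)
\label{eq:lan}
\end{equation}
uniformly for $h$ in compact subsets of $[0,\infty)$. The log likelihood ratio $L(d_h)-L(0)$ has the same expansion, and
\[
 \Delta\Longrightarrow\mathcal N(h_0,1),\qquad
 \widehat\Delta=\Delta+o_\Pp(1).
\]
\item \emph{Merging.} If $h_m\to0$, then $\KL(\Pp_{d_{h_m}},\Pp_0)\to0$, and the total variation distance between the two laws tends to zero.
\item \emph{Separation.} If $h_m\to\infty$, take any $\tau_m\to\infty$ with $\tau_m\le h_m/2$. The test of $\Pp_0$ against $\Pp_{d_{h_m}}$ that rejects when $\Delta>\tau_m$ has both error probabilities tending to zero. The same holds for $\widehat\Delta$.
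\item \emph{Power.} Fix $h>0$ and $0<\alpha<1$, and write $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. The test $\widehat\Delta>z_{1-\alpha}$ has limiting size $\alpha$ and limiting power $1-\Phi(z_{1-\alpha}-h)$ against $\Pp_{d_h}$. No sequence of tests of asymptotic level $\alpha$ under $\Pp_0$ has greater limiting power.
\end{enumerate}
For $\rho=1/N$, the critical scale $h_m\asymp1$ is $m\asymp N^{2q/(2q+1)}$.
\end{theorem}

\begin{remark}[Relation to the original statement]
This is Theorem~4.3 of \citep{berchenko2026}, with the trichotomy and power assertions of its Corollary~3.6 and Proposition~3.7 written out. The common-level Theorem~3.2 there is the case $p=1$. The original also assumes that $\widehat\beta$ is root-$m$ consistent and imposes a maximal-weight condition on $R_q$. We assume neither.
\end{remark}

\section{Linearity of the score on a box}
\label{sec:box}

From now on $m$ is large, and $C$ denotes constants that depend only on the quantities in (A1)--(A4). Fix $\sigma_0>0$ so that the closed $\sigma_0$-neighborhood of $K$ lies in $U$. On that neighborhood $I$, $1/I$ and $I'$ are bounded.

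\begin{definition}[Box]
The \emph{box} with edges $\varphi_1,\varphi_2,\ldots\in\R^m$ is the set $B=\{\sum_ks_k\varphi_k:|s_k|\le1\}$. Its \emph{size} is $\sigma=\sum_k\|\varphi_k\|_\infty$, assumed finite. The edges need not be linearly independent.
\end{definition}

If $\xi_0,\ldots,\xi_{m-1}$ are independent and centered, with variances at most $C$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}
 \Ee\sup_{v\in B}\Bigl|\sum_jv_j\xi_j\Bigr|
 \le\sum_k\Ee\Bigl|\sum_j\varphi_{k,j}\xi_j\Bigr|
 \le C\sqrt m\,\sigma.
\label{eq:max}
\end{equation}

\begin{lemma}[Score linearity]
\label{lem:linear}
Assume (A1)--(A2). If $B$ is a box of size $\sigma\le\sigma_0$ and $w\in B$, then under $\Pp_w$,
\[
 \Ee\sup_{u,v\in B}\bigl|S_u(v)-S_w(v)+\ip{u-w}{v}\bigr|
 \le C(\sqrt m\,\sigma^2+m\sigma^3).
\]
\end{lemma}

\begin{proof}
The variables $\xi_j=\ddot\ell_{\theta_j+w_j}(Y_j)+I(\theta_j+w_j)$ are independent and centered, with bounded variances. Expand $\dot\ell$ about $\theta_j+w_j$ and use $|I(\theta_j+w_j)-I(\theta_j)|\le C\sigma$. This gives
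\[
 \bigl|S_u(v)-S_w(v)+\ip{u-w}{v}\bigr|
 \le\Bigl|\sum_j(u_j-w_j)v_j\xi_j\Bigr|+C\sigma^3\sum_j\{1+M(Y_j)\}.
\]
The vector with entries $(u_j-w_j)v_j$ lies in the box whose edges are the entrywise products $2\varphi_k\varphi_l$. That box has size at most $2\sigma^2$. Apply \eqref{eq:max} to the first term and (A2) to the second.
\end{proof}

Applying the lemma to one box gives the following statement, which makes no distinction between the null, local alternatives and distant alternatives.

\begin{proposition}[One approximation for every regime]
\label{prop:all}
Assume (A1)--(A4). Let $H=H_m\to\infty$ with $\varepsilon=(H/\sqrt m)^{1/q}\to0$, and let $0\le h_m\le H$. Under $\Pp_{d_{h_m}}$ there are variables $G=G_m\Rightarrow\mathcal N(0,1)$ such that
\begin{enumerate}
\item[(a)] both $\Delta$ and $\widehat\Delta$ equal $G+h_m+O_\Pp(H\varepsilon)$;
\item[(b)] both $L(d_h)-L(0)$ and $\pl\{\rho(h)\}-\pl(0)$ equal $h\Delta-h^2/2+O_\Pp(H^2\varepsilon)$, uniformly for $0\le h\le H$.
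\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:all}. Appendix~\ref{app:main} deduces Theorem~\ref{thm:main}, taking $H=\log m$ at the critical scale and $H=h_m$ above it.

\begin{remark}[Range of the expansion]
The error in (b) tends to zero whenever $H=o(m^{1/(4q+2)})$. Thus \eqref{eq:lan} holds uniformly on intervals of polynomially growing length.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The table lists the separate steps of the original proof \citep[Appendices~B and~C]{berchenko2026} and what takes their place here.
\begin{center}
\small
\begin{tabular}{@{}p{0.52\textwidth}p{0.42\textwidth}@{}}
\toprule
Original step & Replacement\\
\midrule
Likelihood expansion, weighted law of large numbers and nuisance cross term
 & Integrate \eqref{eq:slope-e} and \eqref{eq:slope-r}\\[3pt]
Mean and variance of the score under alternatives, and a second central limit argument
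 & Set $u=0$ in \eqref{eq:slope-e}\\[3pt]
Expansion of the score at the fitted parameter
 & Set $u=\widehat t$ in \eqref{eq:slope-e}\\[3pt]
Perturbation of the estimated projection
 & Not needed: $S_{\widehat t}$ vanishes on $T$, and $\widehat{\mathcal J}$ is a minimum\\[3pt]
Moment calculation for separation
 & Take $H=h_m$\\
\bottomrule
\end{tabular}
\end{center}

Two points that the original treats briefly are also covered. Its variance bound for the score of the Taylor remainder is stated for each $h$, whereas \eqref{eq:lan} needs a bound on the supremum over $h$. The nuisance maximizer must also be localized for all $h$ at once, and not only at $h=0$. Formulas \eqref{eq:slope-r} and \eqref{eq:slope-t} supply these two facts.

One might instead combine the convexity lemma \citep{hjort1993} with Le Cam's third lemma. That route would still need separate arguments for the remainder $r_h$, because $L(d_h)$ need not be concave in $h$, and for separation, where contiguity fails. Neither lemma is used here.

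Analyticity of $a$ enters by placing the whole curve $h\mapsto r_h$ in a small box. We make no claim about the nonanalytic variant in \citep[Corollary~4.4]{berchenko2026}, which is a separate statement.

\appendix

\section{Proof of Proposition~\ref{prop:all}}
\label{app:all}

\paragraph{The box.}
If $t=(z_j^\mathsf Tb)_j\in T$, then (A3) gives $\|t\|_\infty\le C|b|\le Cm^{-1/2}\|t\|$. Apply this to $\Pi x_k$, whose norm is at most $\|x_k\|\le Cm^{k+1/2}$. With $C$ independent of $k$, we obtain
\begin{equation}
 \|R_k\|_\infty\le Cm^k,
 \qquad\text{and hence}\qquad
 \|e\|_\infty\le Cm^{-1/2}.
\label{eq:sup}
\end{equation}
Let $e_1,\ldots,e_p$ be an orthonormal basis of $T$, and let $B$ be the box with edges
\[
 He_1,\ \ldots,\ He_p,\qquad He,\qquad a_k\rho(H)^kR_k\quad(k>q).
\]
The last group of edges generates a smaller box $B'$, which contains $r_h$ for every $h\le H$. By \eqref{eq:sup} and \eqref{eq:scale}, the size of $B'$ is at most
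\[
 C\sum_{k>q}|a_k|\{m\rho(H)\}^k=O(\varepsilon^{q+1})=O(H\varepsilon/\sqrt m).
\]
Thus $\|r_h\|=O(H\varepsilon)$, and $B$ has size $\sigma=O(H/\sqrt m)$. In particular $\sigma=O(\varepsilon)$, and all points of $B$ have norm $O(H)$. The box $B$ contains the true shift $w=d_{h_m}$ and every point
\begin{equation}
 u=t+sd_h,\qquad t\in T,\quad\|t\|\le H,\quad0\le s\le1,\quad0\le h\le H.
\label{eq:points}
\end{equation}

\paragraph{Three slopes.}
By Lemma~\ref{lem:linear} and Markov's inequality, uniformly for $u,v\in B$,
\[
 S_u(v)=S_w(v)-\ip{u-w}{v}+O_\Pp(H^2\varepsilon).
\]
The scores at $w$ are centered, so \eqref{eq:max} shows that $S_w(v)$ is $O_\Pp(H)$ uniformly on $B$ and $O_\Pp(H\varepsilon)$ uniformly on $B'$. Put $G=S_w(e)$ and take $v=He$, $v=r_h$ and $v=t$ in turn. Since $e$, $d_h$ and $w$ are orthogonal to $T$, we get, uniformly over \eqref{eq:points},
\begin{align}
 S_u(e)&=G+h_m-sh+O_\Pp(H\varepsilon),\label{eq:slope-e}\\
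 S_u(r_h)&=O_\Pp(H^2\varepsilon),\label{eq:slope-r}\\
 S_u(t)&=-\|t\|^2+o_\Pp(H^2).\label{eq:slope-t}
\end{align}
The summands of $G$ are independent and centered. Their variances sum to $1+O(\sigma)$, because $\|e\|=1$. By \eqref{eq:sup} and (A2), their absolute moments of order $2+\delta$ sum to $O(m^{-\delta/2})$. Lyapunov's central limit theorem gives $G\Rightarrow\mathcal N(0,1)$. At $t=0$ and $s=0$, \eqref{eq:slope-e} is assertion (a) for $\Delta$.

\paragraph{The profile.}
By \eqref{eq:slope-t}, with probability tending to one the concave function $\lambda\mapsto L(\lambda t+d_h)$ has negative derivative at $\lambda=1$, simultaneously for all $h\le H$ and all $t\in T$ with $\|t\|=H$. On this event the supremum in \eqref{eq:profile} is attained, and only at points with $\|t\|<H$. Integrating \eqref{eq:slope-e} and \eqref{eq:slope-r} gives
\[
 L(t+d_h)=L(t)+\int_0^1S_{t+sd_h}(he+r_h)\,ds
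 =L(t)+h\Delta-\frac{h^2}{2}+O_\Pp(H^2\varepsilon),
\]
uniformly for $\|t\|\le H$ and $h\le H$. Setting $t=0$ proves the first half of (b). Maximizing both sides over $\|t\|\le H$ proves the second.

\paragraph{The feasible statistic.}
On the same event $\widehat t$ exists and $\|\widehat t\|<H$. As $\widehat t$ maximizes $L$ on $T$, the linear form $S_{\widehat t}$ vanishes on $T$. Since $\widehat R_q-R_q\in T$, we have exactly
\[
 \widehat\Delta=(\mathcal J/\widehat{\mathcal J})^{1/2}S_{\widehat t}(e).
\]
Now $\mathcal J$ and $\widehat{\mathcal J}$ are the minima over $t\in T$ of $\sum_j\omega_j(j^q-t_j)^2$, for $\omega_j=I(\theta_j)$ and $\omega_j=I(\theta_j+\widehat t_j)$ respectively. The ratios of these weights are uniformly $1+O(\sigma)$, so $\mathcal J/\widehat{\mathcal J}=1+O(\varepsilon)$. Formula \eqref{eq:slope-e} at $t=\widehat t$ and $s=0$, together with $G+h_m=O_\Pp(H)$, completes (a).
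\qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Part 1 is Proposition~\ref{prop:all} with $H=\log m$, for which $H^2\varepsilon\to0$.

For part 2, let $d=d_{h_m}$. Equations \eqref{eq:scale}, \eqref{eq:curve} and \eqref{eq:sup} give $\|d\|_\infty\le Ch_m/\sqrt m$. Under $\Pp_d$ the score at $d$ has mean zero, and $|\ddot\ell|\le1+M$. Taylor's theorem about $d$ therefore gives
\[
 \KL(\Pp_d,\Pp_0)=\Ee_d\{L(d)-L(0)\}\le Cm\|d\|_\infty^2\le Ch_m^2\to0.
\]
Pinsker's inequality, which bounds total variation distance by $(\KL/2)^{1/2}$, gives merging.

For part 3, take $H=h_m$; then $\varepsilon\to0$ by \eqref{eq:scale}. By Proposition~\ref{prop:all}(a), $\Delta/h_m$ and $\widehat\Delta/h_m$ tend to one in probability under $\Pp_{d_{h_m}}$. Under $\Pp_0$ both statistics are $O_\Pp(1)$ by part 1. Hence both error probabilities tend to zero.

In part 4, the size and power follow from part 1. For optimality, put $\Lambda=L(d_h)-L(0)$ and $\kappa=\exp(hz_{1-\alpha}-h^2/2)$. Every test $0\le\psi\le1$ satisfies the Neyman--Pearson inequality
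\[
 \Ee_{d_h}\psi-\kappa\Ee_0\psi
 =\Ee_0\{\psi(e^\Lambda-\kappa)\}
 \le\Pp_{d_h}(\Lambda>\log\kappa)-\kappa\Pp_0(\Lambda>\log\kappa).
\]
By part 1, $\Lambda=h\Delta-h^2/2+o_\Pp(1)$ under both laws, so the right side tends to $1-\Phi(z_{1-\alpha}-h)-\kappa\alpha$. Thus $\limsup\Ee_0\psi_m\le\alpha$ implies $\limsup\Ee_{d_h}\psi_m\le1-\Phi(z_{1-\alpha}-h)$.

Finally, for $\rho=1/N$ we have $h_m=cN^{-q}\sqrt{\mathcal J}\asymp m^{q+1/2}/N^q$. This is of order one exactly when $m\asymp N^{2q/(2q+1)}$.
\qed

\end{document}
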